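# Conservativity of Cumulative Inductive Types with Uniform Parameters and Small Indices over Univalent pCIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The calculus pCuIC extends the predicative calculus of inductive constructions (pCIC) with subtyping between inductive types, and with judgemental equalities that identify distinct inductive types and their constructors. Such rules are part of the kernel of Coq (now Rocq). Their consistency leaves open whether they prove new theorems.

We show that they prove nothing beyond univalence. If a statement of pCIC follows in pCuIC from axioms stated in pCIC, then it follows in pCIC from the same axioms, univalence for all sorts, proof irrelevance for Prop, and finitely many further inductive definitions. The result concerns inductive blocks with uniform parameters whose indices lie in the universe of the block. It is proved in ZFC with a proper class of inaccessible cardinals. Without univalence, conservativity fails.

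## 1 Introduction

We build a model of pCuIC from which proofs in univalent pCIC can be read back. Our starting point is the set-theoretic model of Timany and Sozeau [TS], which descends from that of Lee and Werner [LW]. We keep three of its features: raw terms are interpreted by a partial function, subtyping is inclusion, and a constructor value does not remember its block. We replace sets by simplicial presheaves on the syntax of pCIC.

Timany and Jacobs [TJ] gave a translation into pCIC for a restricted subsystem. The obstacle to a general translation is coherence. A subtyping between inductive types can be replaced by a recursively defined coercion, but such coercions compose only up to identity proofs. These proofs then occur in types and must themselves be compared, in every dimension. Hofmann's conservativity method [Hof] stops this regress by uniqueness of identity proofs (UIP), which contradicts univalence. Bocquet [Bo1] studies the problem without UIP.

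Other work makes subtyping explicit by building the required equations into the target theory. Laurent, Lennon-Bertrand and Maillard [LLM] and Adjedj et al. [ALBM] add judgemental functor laws. Coquand and Sterbac [CS] relate implicit and explicit cumulative universes. Sterbac and Sterling [SS] obtain cumulative inductive types from judgemental datatype descriptions. Our target has no additional judgemental equations.

Using presheaves on the syntax and Shulman's universes [Sh2] to solve a coherence problem is an idea of Nguyen and Uemura [NU]. It has recently been applied to hierarchies of univalent universes [IL]; see also [Mar]. Sections 3.2 and 3.3 give a direct form of this method, related to the localisation of syntax in [Kap] and the completion in [Bo2]. To our knowledge, none of these results covers subtyping between inductive types.

### 1.1 Contributions

All blocks in this paper have uniform parameters and small indices (Definition 2.1). We work in ZFC with a proper class of inaccessible cardinals. The main result, Theorem 4.10, is the following.

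> Let $\mathcal E$ be a pCIC environment, with arbitrary axioms, and let $A$ be a pCIC type over it. If $A$ is inhabited in pCuIC after declaring further blocks, then $A$ is inhabited in pCIC after declaring further blocks and the univalence axioms of Section 2.4.

We prove this for a stronger calculus, pCuIC⁺. It also has covariance in parameters, antisymmetry of all subtyping, and judgemental proof irrelevance. The impredicative sort Prop is included. The proof uses neither normalisation nor injectivity of type formers.

The main new construction is in Section 4.2. The usual inductive types of a presheaf category cannot serve here, because a variable of type nat is not a numeral. We construct inductive types that have the homotopy type of the *syntactic* ones, compute strictly, and are literally included in one another when their signatures are.

**Notation.**

| Symbol | Meaning |
|---|---|
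| $\Gamma\vdash t\simeq u:A$ | judgemental equality |
| $\Gamma\vdash A\preceq B$ | subtyping |
| $\mathrm{Id}(a,b)$ | the identity type of the calculus |
| $x=y$ | strict equality in the model |
| $x\sim y$ | the type of paths in the model |
| $X\approx Y$ | the type of equivalences in the model |

## 2 The calculi

### 2.1 Basic constructions

We use the rules of [TS] for sorts, products, abstraction, application, $\beta$, $\eta$ and cumulativity. Thus $\mathrm{Prop}:\mathrm{Type}_0$ is impredicative, and $\mathrm{Prop}\preceq\mathrm{Type}_0\preceq\mathrm{Type}_1\preceq\cdots$. Products are invariant in the domain and covariant in the codomain. Abstractions carry their domain, and applications carry no annotation. The letter $\mathsf s$ ranges over sorts.

We omit definitions and let-bindings, which can be unfolded. We split a context into an *environment* $\mathcal E$ of axioms and inductive blocks, followed by a local context $\Gamma$ of variables.

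Every rule presupposes, as premises, that the contexts and types it mentions are well formed. Displayed arguments of a constant must fit its declared telescope. The only syntactic properties we use are weakening, substitution, context conversion, and the fact that equal substitutions give equal results.

### 2.2 Inductive types and their eliminators

**Definition 2.1.** A *block* $D$ of level $\ell$ has a telescope $p:P$ of parameters, of any sorts, and finitely many types and constructors

$$D.d:\Pi p{:}P.\ \Pi\iota{:}V_d.\ \mathrm{Type}_\ell,$$

$$D.c:\Pi p{:}P.\ \Pi x{:}U_c.\ \big(\Pi y{:}B_{c,m}.\ D.d_{c,m}\,p\,j_{c,m}\big)_m\to D.d_c\,p\,t_c .$$

Here $m$ ranges over the finitely many recursive arguments of $c$. The telescopes $V_d,U_c,B_{c,m}$ and the indices $t_c,j_{c,m}$ do not mention $D$. Every entry of these telescopes has type $\mathrm{Type}_\ell$.

We list recursive arguments last for convenience. As in [TS], nothing depends on them. Uniform parameters and a common level are also assumed in [TS], in the proof that inductive types lie in their universes. The condition on $V_d$, which we call *small indices*, is additional. It is Coq's option `-indices-matter`, customary in univalent developments.

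The term $\mathrm{Elim}(t;D.d;p;\vec Q)\{\vec f\}$ takes motives $Q_d:\Pi\iota.\,D.d\,p\,\iota\to\mathsf s$ and the usual cases $f_c$, at the parameters $p$. It has type $Q_d\,\iota\,t$, respects judgemental equality, and satisfies

$$\mathrm{Elim}(D.c\,p\,x\,\vec k)\simeq f_c\,x\,\vec k\,(\lambda y.\,\mathrm{Elim}(k_m\,y))_m.\tag{Iota}$$

The motives and cases of [TS] abstract over the parameters, and give ours when applied to $p$. This completes the description of pCIC.

### 2.3 Cumulativity

Two blocks are *similar* if they agree in the names of their types and constructors, the lengths of their telescopes, and the choices of $d_c$ and $d_{c,m}$. Telescopes are compared entry by entry, in the context of the preceding entries on the left.

The calculus pCuIC⁺ adds four rules to pCIC. In them, $D$ and $D'$ are similar, and their data are instantiated at $p:P$ and $p':P'$.

- **Sub.** Suppose $V_d\preceq V'_d$ and $U_c\preceq U'_c$ for all $d,c$. Suppose also that, over $x:U_c$, we have $B_{c,m}\simeq B'_{c,m}$, $t_c\simeq t'_c$ and $j_{c,m}\simeq j'_{c,m}$, the indices being compared at the telescopes $V'$. Then $D.d\,p\,\iota\preceq D'.d\,p'\,\iota$ for $\iota:V_d$.
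- **Antisym.** If $A,B:\mathsf s$, $A\preceq B$ and $B\preceq A$, then $A\simeq B:\mathsf s$.
- **Constr.** If the fully applied constructors $D.c\,p\,\vec a$ and $D'.c\,p'\,\vec a$ both have type $T$, they are judgementally equal at $T$.
- **Irr.** If $A:\mathrm{Prop}$ and $u,v:A$, then $u\simeq v:A$.

For our blocks, the rules of pCuIC are special cases. C-Ind is Sub with $p=p'$, after substituting $p$ in the premises of Ind-leq. Here we read the comparison of two recursive arguments in Ind-leq as equality of their domains and indices. Ind-Eq is an instance of Antisym, and the two Constr-Eq rules are instances of Constr. Reduction on a constructor of a smaller block, at the same parameters, follows from Constr and Iota.

**Example 2.2.** For $A:\mathrm{Type}_0$, Sub and Antisym give $\mathrm{list}_0\,A\simeq\mathrm{list}_1\,A$. Sub also gives $\mathrm{list}_2\,\mathrm{Type}_0\preceq\mathrm{list}_2\,\mathrm{Type}_1$, where the parameters differ.

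### 2.4 Univalence

Identity types and dependent sums are blocks at each level. Their copies at different levels are equivalent in pCIC, so we suppress the level. Write $\mathrm{Equiv}(A,B)$ for the type of bi-invertible maps.

The *univalence axioms* are the following pCIC statements:

1. for every sort $\mathsf s$ and all $A:\mathsf s$, the type $\Sigma B{:}\mathsf s.\,\mathrm{Equiv}(A,B)$ is contractible;
2. any two proofs of any $A:\mathrm{Prop}$ are related by $\mathrm{Id}$;
3. function extensionality at every level.

The third follows from the first and is listed for convenience.

## 3 Homotopy-theoretic background

### 3.1 Simplicial presheaves

Let $\mathcal C$ be a countable category with a terminal object. We use presheaves on $\mathcal C\times\Delta$ with the injective model structure. Its cofibrations are the monomorphisms, and its weak equivalences are objectwise.

We reason in the extensional internal language of this topos. A *stage* is an object of $\mathcal C\times\Delta$. The word *merely* refers to the existential quantifier of this language, which at a stage asks for a witness at that stage. Paths are maps out of $\mathbb I=\Delta^1$.

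A family is *fibrant* if its projection is a fibration. It is *$\kappa$-small* if each element of the base has fewer than $\kappa$ preimages. A presheaf is *discrete* if it is constant in $\Delta$.

A *partial element* of $X$ is a truth value $\varphi$ together with an element of $X$ defined on $\varphi$. An *extension operation* assigns to each partial element an element agreeing with it on $\varphi$.

**Fact 3.1.**

1. Fibrant families are closed under $\Sigma$, $\Pi$, finite sums and path types. Homotopy type theory, with function extensionality and nullification, applies to them [Sh2, LS, RSS]. Every map of discrete presheaves is a fibration.
2. For every sufficiently large inaccessible $\kappa$ there is a fibrant $\mathcal U$ carrying a univalent, fibrant, $\kappa$-small family $\mathrm{El}$. If $X$ is a fibrant $\kappa$-small family over $Z$, then any map $c:Z'\to\mathcal U$ and isomorphism $\mathrm{El}\circ c\cong X|_{Z'}$, given on a subobject $Z'\subseteq Z$, extend to $Z$ [Sh2, §§5–8].
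3. A fibrant family has an operation $\mathrm{hcomp}(\varphi,u,x)$. Given $x$ and a path $u$ defined on $\varphi$ with $u(0)=x$, it returns an element equal to $u(1)$ on $\varphi$. A family is fibrant and contractible exactly when it has an extension operation.
4. If $X$ is fibrant, the truth value "$X$ is merely inhabited" is fibrant and is a propositional truncation of $X$.
5. Let $F$ be a fibrant family. Suppose each $F(z)$ is merely inhabited, and each of its path types is merely equivalent to some $F(z')$. Then $F$ is contractible.

Item 3 expresses lifting properties. For item 4, the image of a fibration is objectwise a union of components, and a fibrant proposition with inhabited fibres is a trivial fibration. For item 5, evaluate at an object of $\mathcal C$. The fibres over vertices are nonempty Kan complexes, and induction shows that all their homotopy groups vanish.

Whenever a construction requires choosing a section, we choose it once, over the presheaf of all inputs. Equal inputs therefore give strictly equal outputs.

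### 3.2 The syntax as a presheaf

Fix a pCIC environment $\mathcal E$. Extend it by blocks and univalence axioms to an infinite sequence $\mathcal E_\infty$. We arrange that $\mathcal E_\infty$ contains all univalence axioms, and a copy of each block that is well formed over a finite initial part of it. *Formal* means derivable in pCIC over such an initial part.

From now on, $\mathcal C$ is the category of formal local contexts and of substitutions modulo judgemental equality. Let $\mathrm{Ty}$ be the discrete presheaf of formal types, modulo judgemental equality at some sort. Let $\mathrm{Tm}\,A$ consist of the terms of $A$ modulo judgemental equality, and similarly for telescopes. By $\beta$ and $\eta$,

$$\mathrm{Tm}(\Pi AB)\cong\textstyle\prod_{a\in\mathrm{Tm}A}\mathrm{Tm}(B\,a).$$

**Lemma 3.2 (Choice).** If $Y(a)$ is merely inhabited for every $a\in\mathrm{Tm}\,A$, then $\prod_aY(a)$ is merely inhabited. The same holds for telescopes.

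*Proof.* At the stage $(\Gamma,n)$, a function on $\mathrm{Tm}\,A$ is the same as a value at the variable $x$, at the stage $((\Gamma,x{:}A),n)$. ∎

**Definition 3.3.** A fibrant $X$ is *null* if $X\to X^{\mathrm{Tm}\,C}$ is an equivalence for every formally contractible $C$. Let $L$ be the corresponding nullification, with unit $\eta$, and write $LA$ for $L(\mathrm{Tm}\,A)$. A map is *connected* if $L$ makes its homotopy fibres contractible. A *reflection* is a connected map into a null type.

Since $L$ is a modality, we have the following facts [RSS].

- Null types are closed under $\Sigma$, path types and products.
- Connected maps are closed under composition, homotopy pullback and passage to total spaces.
- Restriction along a connected map is an equivalence on sections of any null family.
- A map into a null type is a reflection exactly when $L$ inverts it.

Each $\mathrm{Tm}\,C$ is inhabited, so all propositions are null. Hence connected maps are surjective up to paths.

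**Lemma 3.4.**

1. Let $\mathrm{Sing}(a)=\sum_b\mathrm{Tm}\,\mathrm{Id}(a,b)$. For null $Y$, evaluation $Y^{\mathrm{Sing}(a)}\to Y$ at $(a,\mathrm{refl})$ is an equivalence.
2. $L$ inverts formal equivalences.
3. $L$ inverts the map $\mathrm{Tm}(\Sigma AB)\to\sum_a\mathrm{Tm}(B\,a)$ given by the projections.

*Proof.* Pairing and projections make $\mathrm{Sing}(a)$ a retract of the terms of a formally contractible type. This gives 1.

In particular the map $(b,q)\mapsto\eta b$ on $\mathrm{Sing}(a)$ is homotopic to the constant $\eta a$. So formal homotopies become homotopies under $L$, which gives 2.

For 3, pairing is a strict section of the given map, and the other composite is formally homotopic to the identity. ∎

### 3.3 Definable types

Fix a level $N$, and a universe $\mathcal U_*$ as in Fact 3.1(2) that contains the family $LA$ over $\mathrm{Ty}$.

**Definition 3.5.** A fibrant $X$ is *$\mathsf s$-definable* if there merely exist $A\in\mathrm{Tm}\,\mathsf s$ and a reflection $\mathrm{Tm}\,A\to X$. Let $\mathcal D_{\mathsf s}\subseteq\mathcal U_*$ consist of the $\mathsf s$-definable types. *Definable* means $\mathrm{Type}_N$-definable. A family is *tiny* if it is given by a map into $\mathcal D_{\mathrm{Type}_N}$.

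By univalence of $\mathcal U_*$ and Fact 3.1(4), every definable family is equivalent to a tiny one.

**Lemma 3.6.** $\mathcal D_{\mathsf s}$ is null. Hence $\mathsf s$-definable families extend along connected maps.

*Proof.* Let $C$ be formally contractible. Path types of $\mathcal D_{\mathsf s}$ are types of equivalences between null types, so they are null. Thus $\mathcal D_{\mathsf s}\to\mathcal D_{\mathsf s}^{\mathrm{Tm}\,C}$ is an embedding.

To see that it is surjective, take $F:\mathrm{Tm}\,C\to\mathcal D_{\mathsf s}$. By Lemma 3.2 there merely is a formal family $B$ with equivalences $F(c)\approx L(B\,c)$. The map $y\mapsto(c,y)$ is a formal equivalence $B\,c\to\Sigma CB$. By Lemma 3.4, $F$ is homotopic to the constant family $L(\Sigma CB)$. ∎

**Proposition 3.7.** Let $\rho:\mathrm{Tm}\,A\to X$ be a reflection. Let $Y$ be a null family over $X$, with reflections $\rho_a:\mathrm{Tm}(B\,a)\to Y(\rho a)$.

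1. The induced map $\mathrm{Tm}(\Sigma AB)\to\sum_XY$ is a reflection.
2. There are reflections $\mathrm{Tm}\,\mathrm{Id}(a,b)\to(\rho a\sim\rho b)$ that send refl to the constant path, up to a path.
3. The map $f\mapsto(\rho_a(f\,a))_a$ is a reflection from $\mathrm{Tm}(\Pi AB)$ to $\prod_aY(\rho a)\approx\prod_XY$.
4. The map $A\mapsto LA$ is a reflection $\mathrm{Tm}\,\mathsf s\to\mathcal D_{\mathsf s}$.

*Proof.* (1) The maps $\sum_a\mathrm{Tm}(B\,a)\to\sum_aY(\rho a)\to\sum_XY$ are connected and the target is null. Apply Lemma 3.4(3).

(2) By Lemma 3.6, the family $b\mapsto L\,\mathrm{Id}(a,b)$ extends to a family $E$ over $X$. By (1), $\sum_XE$ is a reflection of a formally contractible type, so it is contractible. Hence $E(x)\approx(\rho a\sim x)$, with refl corresponding to the constant path.

(3) We may take $\rho_a=\eta$. We must show that
$$\theta_{A,B}:L(\Pi AB)\to\textstyle\prod_aL(B\,a)$$
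is an equivalence. Its homotopy fibres are merely inhabited, by Lemma 3.2 and surjectivity of $\eta$.

For terms $f,g$, put $B'a=\mathrm{Id}(f\,a,g\,a)$. By (2) and formal function extensionality,
$$(\eta f\sim\eta g)\approx L(\Pi AB'),\qquad(\theta\eta f\sim\theta\eta g)\approx\textstyle\prod_aL(B'a).$$
Under these equivalences, the action of $\theta_{A,B}$ on paths is $\theta_{A,B'}$. Indeed, it suffices to compare the two maps on terms of $\mathrm{Id}(f,g)$, for all $g$ at once. They give two homotopies between maps from $\mathrm{Sing}(f)$ to a null type. These agree at $(f,\mathrm{refl})$, so they agree by Lemma 3.4(1).

Every point of $L(\Pi AB)$ merely has a path to some $\eta f$. So every path type of a fibre of $\theta_{A,B}$ is merely equivalent to a fibre of some $\theta_{A,B'}$. Apply Fact 3.1(5) to the family of all these fibres.

(4) By Lemma 3.6 the map extends to $e:L\mathsf s\to\mathcal D_{\mathsf s}$. Its fibre over $LA$ is $\sum_y(LA\approx e\,y)$. Items (1)–(3), applied to the definition of bi-invertibility, give reflections $\mathrm{Tm}\,\mathrm{Equiv}(A,B)\to(LA\approx LB)$. By (1), the fibre is a reflection of $\Sigma B{:}\mathsf s.\,\mathrm{Equiv}(A,B)$. It is therefore contractible, by formal univalence. Every point of $\mathcal D_{\mathsf s}$ is merely equivalent to some $LA$, so $e$ is an equivalence. ∎

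With Lemma 3.2, it follows that definable types are closed under path types. They are also closed under products, with the sorts prescribed by the product rule of pCIC.

**Definition 3.8.** A *correspondence* from a formal type $A$ to $X$ is a fibrant family $R(a,x)$ such that each $\sum_xR(a,x)$ is contractible and the resulting map $\rho:\mathrm{Tm}\,A\to X$ is a reflection. Correspondences of telescopes are given entry by entry, each over the triples $(a,x,r)$ of the preceding entries.

Thus $R(a,x)\approx(\rho a\sim x)$. The total space of $R$ maps to $\mathrm{Tm}\,A$ by an equivalence, and to $X$ by a connected map. The same holds for telescopes.

**Lemma 3.9.** Let $R$ be a correspondence from $A$ to $X$, and let $R'_{a,x,r}$ be correspondences from $B\,a$ to $Y(x)$. Then
$$(f,g)\mapsto\textstyle\prod_{a,x,r}R'_{a,x,r}(f\,a,\,g\,x)$$
is a correspondence from $\Pi AB$ to $\prod_XY$.

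*Proof.* After contracting $(x,r)$, the displayed type says that $g\circ\rho$ is homotopic to $(\rho_a(f\,a))_a$. Restriction along $\rho$ is an equivalence, so the sum over $g$ is contractible. The resulting map is that of Proposition 3.7(3). ∎

### 3.4 Rule sets and induction

A *signature* $\sigma$ consists of indices $I$, shapes $S$ and positions $B(s)$, together with indices $t(s)$ and $j(s,b)$. An *algebra* is a family $R$ over $I$ with elements
$$\mathrm{con}(s,k)\in R(t(s))\qquad\text{for }k\in\textstyle\prod_bR(j(s,b)).$$
We call $g=(s,k)$ a *rule*, with premises $k(b)$ and conclusion $\mathrm{con}(g)$.

A *displayed algebra* is a family $M$ over the elements of $R$, with a *method* $m(g,h)\in M(\mathrm{con}\,g)$ for $h\in\prod_bM(k\,b)$. A *strict section* is a section $f$ of $M$ with $f(\mathrm{con}\,g)=m(g,f\circ k)$. A *weak section* has paths in place of these equations. *Homomorphisms* are strict sections of constant displayed algebras.

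**Definition 3.10.** A fibrant algebra of a fibrant signature is *inductive* if the weak sections of every definable displayed algebra form a contractible type. An algebra is *free* if, in any context, every displayed algebra whose fibres carry extension operations has a strict section.

A definable inductive algebra is homotopy-initial among definable algebras. By the usual argument [AGS], it is unique up to a unique equivalence of algebras. In particular, the tiny inductive algebras of a signature form a proposition.

**Lemma 3.11 (Transfer).** Let $R,R'$ be fibrant algebras of possibly different fibrant signatures. Suppose we have connected maps $\alpha$ on elements, $\gamma$ on rules, and $\theta_g$ from the positions of $g$ to those of $\gamma g$. Suppose they commute with premises and conclusions. Then $R$ is inductive if and only if $R'$ is.

*Proof.* By Lemma 3.6, every definable family over $R$ is equivalent to some $\alpha^*M'$ with $M'$ definable. Restriction along $\gamma$ and the $\theta_g$ gives an equivalence between methods $m'$ for $M'$ and methods $m$ for $\alpha^*M'$. It is characterised by $m(g,h\circ\theta_g)\sim m'(\gamma g,h)$.

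For corresponding methods, restrict the two components of a weak section along $\alpha$ and $\gamma$ respectively. Both restrictions are equivalences, since the families are null. ∎

**Lemma 3.12.** Every algebra $R$ has a homomorphism $K(R)\to R$ whose fibres carry extension operations and whose domain is free. If $R$ is inductive, so is $K(R)$.

*Proof.* Define $K(R)(\iota)$ inductively as the set of triples $(\iota,r,z)$. Here $r\in R(\iota)$, and $z$ is a set with at most one element. That element must be a rule $(s,k)$ of $K(R)$ such that $t(s)=\iota$ and the projected rule has conclusion $r$. Put
$$\mathrm{con}(s,k)=(t(s),\ \mathrm{con}_R(s,\mathrm{pr}\circ k),\ \{(s,k)\}).$$
A partial $z$ is extended by taking its union.

Given a displayed algebra with extension operations, define $f(\iota,r,z)$ by well-founded recursion. It is the extension of the partial element $m((s,k),f\circ k)$, defined when $(s,k)\in z$. This is a strict section. The last claim follows from Fact 3.1(3) and Lemma 3.11. ∎

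**Lemma 3.13.** Let $R$ be free and inductive. Then the strict sections of any definable displayed algebra $(M,m)$ carry an extension operation.

*Proof.* A strict section $f_0$ defined on $\varphi$ is a weak section with constant paths. Extend it to a weak section $(f,\beta)$.

Let $G(a)$ consist of the pairs $n\in M(a)$, $q:f(a)\sim n$ such that $q$ is constant on $\varphi$. Based path spaces are contractible, so $G(a)$ has an extension operation.

We give $G$ a method. For a rule $g$ and pairs $(n_b,q_b)$, take $n=m(g,(n_b)_b)$. Take for $q$ the composite of $\beta_g$ with $i\mapsto m(g,(q_b\,i)_b)$. Both paths are constant on $\varphi$, so hcomp gives a composite that is constant on $\varphi$.

By freeness $G$ has a strict section. Its first component is a strict section of $M$ extending $f_0$. ∎

### 3.5 Inductive types of the syntax

A block with formal parameters $p$ determines a discrete signature $\sigma^{\mathrm f}$. Its indices, shapes and positions are the disjoint unions of the $\mathrm{Tm}\,V_d$, the $\mathrm{Tm}\,U_c$ and the $\mathrm{Tm}\,B_{c,m}$. The family $T(d,\iota)=\mathrm{Tm}(D.d\,p\,\iota)$ is an algebra for it.

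**Lemma 3.14.** $T$ is inductive.

*Proof.* Let $(M,m)$ be definable. By Lemma 3.2 there merely exist formal motives with reflections $\rho$ onto $M$. By surjectivity and Lemma 3.2 again, there merely exist formal cases with paths
$$\rho(f_c\,x\,k\,h)\sim m((x,k),\rho\circ h).$$
By Iota, $\rho\circ\mathrm{Elim}$ is a weak section.

Now let $(f,\beta)$ and $(f',\beta')$ be weak sections. The paths between them are the weak sections of the definable family $w\mapsto(f\,w\sim f'w)$, for the method
$$(g,h)\mapsto\beta_g\cdot m(g,h)\cdot(\beta'_g)^{-1}.$$
Here $m(g,h)$ denotes the action of $m$ on paths. Fact 3.1(5) applies. ∎

A *block signature of level $\ell$* is given like a block without parameters, using telescopes of $\mathrm{Type}_\ell$-definable types and arbitrary functions $t,j$. It determines a signature $\sigma$ by taking disjoint unions as above.

**Definition 3.15.** A *presentation* of $\sigma$ consists of a similar formal block of level $\ell$ with parameters, correspondences from its telescopes to those of $\sigma$, and witnesses relating the two versions of $t$ and of $j$.

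We write $\hat\iota=(\iota^{\mathrm f},\iota,r)$, $\hat s$ and $\hat b$ for elements of the total spaces of these correspondences. The witnesses give maps $\hat t$ and $\hat\jmath$ lying strictly over both versions of $t$ and $j$.

Given an algebra $X$ of $\sigma$, we form the *relational signature*. Its indices are the triples $(\hat\iota,w,x)$ with $w\in T(\iota^{\mathrm f})$ and $x\in X(\iota)$. Its shapes are the triples $(\hat s,k^{\mathrm f},k)$ such that $(s^{\mathrm f},k^{\mathrm f})$ is a rule of $T$ and $(s,k)$ is a rule of $X$. Its positions are the $\hat b$. The indices of the conclusion and premises are
$$\big(\hat t\hat s,\ \mathrm{con}(s^{\mathrm f},k^{\mathrm f}),\ \mathrm{con}(s,k)\big)\quad\text{and}\quad\big(\hat\jmath\hat b,\ k^{\mathrm f}b^{\mathrm f},\ k\,b\big).$$

**Proposition 3.16.** Let $\sigma$ be a block signature of level $\ell\le N$.

1. It has a tiny inductive algebra $R_\sigma$, whose carriers are $\mathrm{Type}_\ell$-definable.
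2. Given a presentation and a definable inductive algebra $X$, one can construct reflections $\rho_{\hat\iota}:T(\iota^{\mathrm f})\to X(\iota)$, and an inductive algebra of the relational signature with carriers $R^0(\hat\iota,w,x)=(\rho_{\hat\iota}w\sim x)$.

*Proof.* First suppose a presentation is given. Extend the family $\hat\iota\mapsto L(T(\iota^{\mathrm f}))$ along the connected map $\hat\iota\mapsto\iota$. This gives a $\mathrm{Type}_\ell$-definable family $X$ and reflections $\rho_{\hat\iota}$. Define $R^0$ as in the statement.

Let $G$ consist of the tuples $(\hat s,k^{\mathrm f},k,h)$ with $h\in\prod_{\hat b}R^0(\hat\jmath\hat b,k^{\mathrm f}b^{\mathrm f},k\,b)$. By Lemma 3.9, the projection of $G$ to the pairs $(s^{\mathrm f},k^{\mathrm f})$ is an equivalence, and its projection to the pairs $(s,k)$ is connected.

Extend the section $\rho(\mathrm{con}(s^{\mathrm f},k^{\mathrm f}))\in X(t(s))$ along the second projection. The extension makes $X$ an algebra. The accompanying homotopy makes $R^0$ an algebra of the relational signature, whose rules are $G$. Both projections, from $R^0$ to $T$ and to $X$, satisfy the hypotheses of Lemma 3.11. By Lemma 3.14, $R^0$ and $X$ are inductive.

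This proves 2 for one definable inductive algebra. By uniqueness and univalence, it holds for all.

For 1, we must inhabit a proposition, so it suffices that a presentation merely exists. Choose formal telescopes and reflections entry by entry, using Lemma 3.2. This is possible because, over each formal tuple of preceding entries, the remaining components of a triple range over a contractible type. Choose formal indices $t,j$ and their witnesses in the same way, using surjectivity.

At a stage $(\Gamma,n)$, these choices form a block with parameter telescope $\Gamma$. That block has a copy in $\mathcal E_\infty$. ∎

## 4 The model and conservativity of pCuIC

### 4.1 Modeling sorts and products

Choose inaccessibles $\kappa_0<\dots<\kappa_N$ and corresponding universes $\mathcal U_i$. We take $\kappa_0$ above the size of $\mathcal U_*$ and its family, and $\kappa_{i+1}$ above the size of $\mathcal U_i$ and its family.

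We may assume $\mathcal U_i\subseteq\mathcal U_{i+1}$, compatibly with $\mathrm{El}$. To arrange this, multiply $\mathcal U_{i+1}$ by the power object of $\mathcal U_i$, which has an extension operation.

The *atoms of level $i$* are the elements of $\mathbb I$, of $\sum_A\mathrm{Tm}\,A$, of $\mathcal U_*$, $\mathcal U_i$ and their total families, and countably many labels. We define a presheaf $\mathbb V$ of *values* by transfinite recursion. A value at a stage $c$ is exactly one of the following:

- an atom of level $N$;
- a set, that is, a subpresheaf of $y(c)\times\mathbb V$ of size less than $\kappa_N$;
- a symbol $\mathrm{cell}(\varphi,u,d)$, where $\varphi$ is a non-maximal sieve on $c$, $u:\varphi\to\mathbb V$ is natural, and $d\in\mathbb V(c)$.

A cell restricts along $f\in\varphi$ to $u(f)$. All other restrictions are componentwise. Such reducing constructors come from [CHM, Swa].

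Internally we obtain a total operation cell that equals $u$ on $\varphi$. At a stage where $\varphi$ does not hold, $\mathrm{cell}(\varphi,u,d)$ is neither an atom nor a set, and it determines $\varphi$, $u$ and $d$.

Let $\mathbb V_i$ be the closure of the atoms of level $i$ under cells and $\kappa_i$-small sets. For $i<N$ it has size less than $\kappa_{i+1}$. Tuples, functions, truth values and partial elements are encoded by sets.

Put $*=\emptyset$. For a function $f$ into $\mathbb V$ whose domain is a $\kappa_N$-small subset of $\mathbb V$, define
$$\mathrm{Lam}\,f=\mathrm{cell}(\forall x.\,f\,x=*,\ \ *,\ \ \mathrm{graph}\,f).$$
This replaces Aczel's trace encoding [Acz]. If $\mathrm{Lam}\,f=\mathrm{Lam}\,g$, then either $f=g$ or both functions are constantly $*$. Hence Lam is injective on functions with a given domain. Also, $(\mathrm{Lam}\,f)\cdot x=f(x)$ defines a single-valued partial application.

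**Definition 4.1.** A *code of level $i$* is a triple $X=(c,e,\tau)$. Here $c\in\mathcal U_i$, the map $e:\mathrm{El}\,c\to\mathbb V_i$ is injective, and the *tag* $\tau$ is a $\kappa_i$-small subset of $\mathbb V_i$. The *elements* of $X$ are the image $|X|$ of $e$. We put $X\sqsubseteq Y$ when
$$|X|\subseteq|Y|,\qquad\tau_X\subseteq\tau_Y,\qquad\text{and}\qquad\tau_Y\subseteq\tau_X\Rightarrow X=Y.$$

The relation $\sqsubseteq$ is a partial order; tags serve only to make it antisymmetric. We have $\mathrm{Code}_i\subseteq\mathrm{Code}_{i+1}$ and $\mathrm{Code}_i\subseteq\mathbb V_i$.

The fibres of $\mathrm{Code}_i\to\mathcal U_i$ have extension operations. A partial tag is extended by its union, and a partial injection $e$ by $x\mapsto\mathrm{cell}(\varphi,e\,x,x)$. So $\mathrm{Code}_i$ is a fibrant univalent universe.

Fibrant subsets of $\{*\}$ are classified by the discrete presheaf of sieves of $\mathcal C$. Choose codes of level 0 for them, with empty tags, and call these *truth codes*. Write $\mathbf 1$ for the truth code of $\{*\}$.

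**Lemma 4.2 (Coding).** Let $Z_{-1}\subseteq Z_0\subseteq\dots\subseteq Z_N$, and let $X$ be a fibrant family of subsets of $\mathbb V$ over $Z_N$, with prescribed tags. Suppose that:

- over $Z_{-1}$, we have $X\subseteq\{*\}$ and the tags are empty;
- over $Z_i$ for $i\ge0$, both $X$ and its tags are $\kappa_i$-small subsets of $\mathbb V_i$.

Then $X$ has a family of codes that are truth codes over $Z_{-1}$ and have level $i$ over $Z_i$.

*Proof.* Start with the truth codes and extend from each $Z_{i-1}$ to $Z_i$ by Fact 3.1(2). This is the method used for cumulative universes in [Sh1]. ∎

**Products.** Let $X$ be a code and $Y$ a family of codes over $|X|$. Lemma 4.2 gives a code $\mathrm{Pi}(X,Y)$ with elements $\{\mathrm{Lam}\,f\mid f\in\prod_x|Y\,x|\}$ and tag $\{(x,z)\mid z\in\tau_{Yx}\}$. We take for $Z_{-1}$ the inputs where $Y$ consists of truth codes, and add in $Z_i$ those where $X$ and $Y$ have level $i$.

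If $Y\sqsubseteq Y'$ pointwise, then $\mathrm{Pi}(X,Y)\sqsubseteq\mathrm{Pi}(X,Y')$. Indeed, equality of the two tags forces $Y=Y'$.

**Sorts.** Let $\mathsf U_{\mathrm{Type}_i}$ consist of the $\mathrm{Type}_i$-definable codes of level $i$. Let $\mathsf U_{\mathrm{Prop}}$ consist of the Prop-definable truth codes.

**Lemma 4.3.** Each $\mathsf U_{\mathsf s}$ is fibrant. For $A\in\mathrm{Tm}\,\mathsf s$, the type of pairs of $X\in\mathsf U_{\mathsf s}$ and a reflection $\mathrm{Tm}\,A\to|X|$ is contractible. The resulting map $\mathrm{Tm}\,\mathsf s\to\mathsf U_{\mathsf s}$ is a reflection.

*Proof.* For $\mathrm{Type}_i$, fibrancy follows from Fact 3.1(4), and univalence gives $\mathsf U_{\mathsf s}\approx\mathcal D_{\mathsf s}$.

The presheaf $\mathsf U_{\mathrm{Prop}}$ is discrete, and equivalent truth codes are equal. By formal proof irrelevance and Proposition 3.7(2), every Prop-definable type is a proposition. By Fact 3.1(4) it is equivalent to a truth code. So again $\mathsf U_{\mathsf s}\approx\mathcal D_{\mathsf s}$.

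Now use uniqueness of reflections and Proposition 3.7(4). ∎

Choose a code of level 0 for $\mathsf U_{\mathrm{Prop}}$, with tag $\{0\}$. For $i<N$, choose a code of level $i+1$ for $\mathsf U_{\mathrm{Type}_i}$, with tag $\{0,\dots,i+1\}$. These codes increase under $\sqsubseteq$. By Lemma 4.3, $\mathsf U_{\mathsf s}\in\mathsf U_{\mathsf s'}$ whenever $\mathsf s:\mathsf s'$. By Proposition 3.7, Pi obeys the product rule of pCIC, including its impredicative case.

### 4.2 Modeling inductive types and eliminators

A *coded signature* of level $\ell$ is a block signature whose telescopes consist of codes in $\mathsf U_{\mathrm{Type}_\ell}$. For similar coded signatures we write $\sigma\sqsubseteq\sigma'$ when two conditions hold:

- the telescopes $V_d$ and $U_c$ are related entry by entry by $\sqsubseteq$;
- the data $B,t,j$ of $\sigma$ are restrictions of those of $\sigma'$.

The algebras $R_\sigma$ have the right homotopy types, but they are not included in one another. We therefore build an algebra that freely receives a homomorphism from the inductive algebra of *every* sub-signature. Enlarging the signature will then only add generators.

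A *sub-signature* $\sigma^\circ$ of $\sigma$ consists of subsets $I^\circ\subseteq I$ and $S^\circ\subseteq S$, together with the restrictions of $B,t,j$. The restricted $t$ and $j$ must take values in $I^\circ$. No fibrancy is required.

A *probe* is a triple $\pi=(\sigma^\circ,R,e)$. Here $R$ is a tiny $\sigma^\circ$-algebra. For every tiny $\sigma^\circ$-algebra $R'$, the component $e$ gives an extension operation on the homomorphisms $K(R)\to R'$.

**Definition 4.4.** $W_\sigma$ is the least $I$-indexed family of subsets of $\mathbb V$ closed under the following operations.

1. **Constructors.** For a shape $s$ of the constructor $c$, put $\mathrm{con}(s,k)=(c,s,(\bar k_m)_m)$. Here $\bar k_m$ is the iterated Lam of $k$ over the telescope $B_{c,m}(s)$.
2. **Compositions.** For $x\in W_\sigma(\iota)$ and a path $u$ in $W_\sigma(\iota)$, defined on $\varphi$ and starting at $x$, put
$$\mathrm{hcomp}(\varphi,u,x)=\mathrm{cell}(\varphi,\ u(1),\ (\mathsf{hcomp},\iota,u,x)).$$
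3. **Extensions.** Let $\pi=(\sigma^\circ,R,e)$ be a probe, and let $h:K(R)\to W_\sigma$ be a homomorphism of $\sigma^\circ$-algebras defined on $\varphi$. By recursion on $w=(\iota,r,z)\in K(R)$, put
$$\mathrm{ext}(\pi,\varphi,h)(w)=\mathrm{cell}\big(\varphi\vee(z\text{ is inhabited}),\ v,\ (\mathsf{ext},\pi,\varphi,h,w)\big).$$
Here $v=h(w)$ on $\varphi$, and $v=\mathrm{con}(s,\mathrm{ext}(\pi,\varphi,h)\circ k)$ when $(s,k)\in z$.

The two descriptions of $v$ agree because $h$ is a homomorphism. Thus $\mathrm{ext}(\pi,\varphi,h)$ is a homomorphism extending $h$.

If $\sigma\sqsubseteq\sigma'$, every probe of $\sigma$ is a probe of $\sigma'$, and the operations agree. Hence $W_\sigma(\iota)\subseteq W_{\sigma'}(\iota)$.

Suppose $\sigma$ has level $\ell$. Its probes form a $\kappa_\ell$-small subset of $\mathbb V_\ell$, because the universe of tiny types has size less than $\kappa_0$. At each stage, the arities of the three operations are bounded by a regular cardinal below $\kappa_\ell$. So $W_\sigma$ is $\kappa_\ell$-small and lies in $\mathbb V_\ell$.

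**Lemma 4.5 (Recursion).** The sets $W_\sigma(\iota)$ are disjoint. Let $M$ be a displayed algebra over $W_\sigma$ with two further operations:

- one over hcomp, taking a lift of $x$ and a compatible lift of $u$, and agreeing on $\varphi$ with the end of the latter;
- one over ext, taking a homomorphic lift of $h$ and extending it to a homomorphic lift of $\mathrm{ext}(\pi,\varphi,h)$.

Then $M$ has a strict section.

*Proof.* Write $W_\sigma=\bigcup_\alpha W^\alpha$, where $W^{\alpha+1}$ consists of the values of the operations on arguments in $W^\alpha$. We count the partial value $v$ among the arguments of an extension.

Work at a stage. Call an instance of an operation *reducible* if it forms a cell whose condition holds. An element of $W^{\alpha+1}\setminus W^\alpha$ comes from an irreducible instance. It is a tuple or a cell symbol, and so determines that instance and its index. This proves disjointness.

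Define the section $f$ on such an element by applying the corresponding operation of $M$ to the values of $f$ on the arguments. For an extension this is legitimate: $f$ already commutes with every constructor whose value lies in $W^\alpha$, so $f\circ h$ is a homomorphic lift.

We check that $f$ commutes with every instance whose arguments lie in $W^\alpha$.

- For an irreducible instance, this is the equation by which $f$ was defined, at this step or an earlier one.
- If $\varphi$ holds, it follows from the boundary conditions on the operations of $M$.
- The remaining case is an extension at $w=\mathrm{con}(s,k)$. Its value is a constructor in $W^\alpha$, whose premises are the extensions at the $k(b)$. The equation holds for these by induction on $w$. It then holds at $w$ because the lifted extension is a homomorphism.

The operations commute with restriction, so these equations show that $f$ is natural on $W^{\alpha+1}$. At limit ordinals we take unions. ∎

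**Proposition 4.6.** The family $W_\sigma(\iota)$ is fibrant over the presheaf of all pairs $(\sigma,\iota)$. The algebra $W_\sigma$ is free, inductive, and equivalent to $R_\sigma$.

*Proof.* **Freeness.** Let $M$ be a displayed algebra with extension operations. These supply the operation over hcomp. For the operation over ext, pull $M$ back to $K(R)$ and keep the elements that agree on $\varphi$ with the given lift. The result is again a displayed algebra with extension operations, so it has a strict section by Lemma 3.12. Now apply Lemma 4.5.

**Two homomorphisms.** The algebra $R_\sigma$ has hcomp because it is fibrant. Its restriction to a sub-signature is tiny, so the component $e$ of each probe supplies ext. Lemma 4.5 gives a homomorphism $W_\sigma\to R_\sigma$. By freeness it lifts to a homomorphism
$$\mathrm{ev}:W_\sigma\to K(R_\sigma).$$
Conversely, Lemmas 3.12 and 3.13 give a probe $\pi_\sigma=(\sigma,R_\sigma,e_\sigma)$. Extending the empty partial homomorphism gives
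$$\mathrm{in}:K(R_\sigma)\to W_\sigma.$$

Applying $e_\sigma$ on the truth value $i=0\vee i=1$ shows that any two homomorphisms $K(R_\sigma)\to R_\sigma$ are homotopic. So $\mathrm{pr}\circ\mathrm{ev}\circ\mathrm{in}$ is homotopic to the equivalence pr. Hence $\mathrm{ev}\circ\mathrm{in}$ is an equivalence.

**A homotopy.** Put $\theta=\mathrm{in}\circ\mathrm{ev}$. We apply Lemma 4.5 to $M(x)=(\theta x\sim x)$. Since $\theta$ is a homomorphism, the method is con applied pointwise in $i\in\mathbb I$.

For an extension $\bar h=\mathrm{ext}(\pi,\varphi,h)$, a homomorphic lift of $h$ is a path $h_i$ of homomorphisms from $\theta h$ to $h$, defined on $\varphi$. The required path from $\theta\bar h$ to $\bar h$ is
$$i\mapsto\mathrm{ext}\big(\pi,\ \varphi\vee i{=}0\vee i{=}1,\ [\,h_i,\ \theta\bar h,\ \bar h\,]\big).$$
The brackets list the values on the three disjuncts.

For a composition, let $p\in M(x)$ and $q(j)\in M(u\,j)$ be the given lifts. Using the minimum operation of $\mathbb I$, put
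$$l(j)=\mathrm{hcomp}\big(\varphi\vee j{=}0,\ j'\mapsto[\,u(j\wedge j'),\ x\,],\ x\big).$$
This path runs from $x$ to $\mathrm{hcomp}(\varphi,u,x)$ and equals $u$ on $\varphi$. The required element of $M(l(1))$ is
$$i\mapsto\mathrm{hcomp}\big(\varphi\vee i{=}0\vee i{=}1,\ j\mapsto[\,q(j)(i),\ \theta\,l(j),\ l(j)\,],\ p(i)\big).$$
We obtain a fibrewise homotopy $H$ from $\theta$ to the identity.

**Fibrancy.** Consider a lifting problem along a trivial cofibration $A\subseteq B$, with partial lift $a$. Extend $\mathrm{ev}\circ a$ in the fibrant family $K(R_\sigma)$, and apply $\mathrm{in}$. This gives a lift $x$ on $B$ that equals $\theta a$ on $A$. If $\varphi$ classifies $A$, then $\mathrm{hcomp}(\varphi,H\,a,x)$ solves the problem.

Thus ev is an equivalence of fibrant algebras, and $W_\sigma$ is inductive by Lemma 3.11. ∎

By Lemma 4.2 we choose codes $\mathrm{Ind}(\sigma,\iota)$ for $W_\sigma(\iota)$, lying in $\mathsf U_{\mathrm{Type}_\ell}$ whenever $\sigma$ has level $\ell$. The tag is the disjoint union of the tags of all entries of the $V_d$ and $U_c$, at all tuples of preceding entries.

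If $\sigma\sqsubseteq\sigma'$ and these tags coincide, then $\sigma=\sigma'$, by induction along the telescopes. Therefore
$$\sigma\sqsubseteq\sigma'\ \Longrightarrow\ \mathrm{Ind}(\sigma,\iota)\sqsubseteq\mathrm{Ind}(\sigma',\iota).\tag{1}$$

Finally, Lemma 3.13 gives a strict section $\mathrm{elim}(\sigma,M,m)$ of every displayed algebra over $W_\sigma$ with codes in $\mathsf U_{\mathrm{Type}_N}$.

### 4.3 Proof of soundness

From now on we consider derivations all of whose sorts lie strictly below $\mathrm{Type}_N$.

A *valuation* of an environment gives each axiom $z:A$ a global element of $[\![A]\!]$. It gives each block $D$ the map $\sigma_D$ from $[\![P]\!]$ to coded signatures obtained by interpreting the data of $D$.

Given values for the local variables, we interpret raw terms partially, by recursion:

$$[\![\mathsf s]\!]=\mathsf U_{\mathsf s},\qquad[\![\Pi x{:}A.B]\!]=\mathrm{Pi}([\![A]\!],\,x\mapsto[\![B]\!]),$$

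$$[\![\lambda x{:}A.t]\!]=\mathrm{Lam}(x\in[\![A]\!]\mapsto[\![t]\!]),\qquad[\![t\,u]\!]=[\![t]\!]\cdot[\![u]\!].$$

The constants $D.d$ and $D.c$ denote the iterated Lam of $\mathrm{Ind}(\sigma_D\,p,\iota)$ and of $\mathrm{con}(s,k)$, respectively. An eliminator denotes $\mathrm{elim}(\sigma_D[\![p]\!],M,m)([\![t]\!])$, where $M$ and $m$ are obtained by applying the values of the motives and cases. The index of $[\![t]\!]$ is unique by Lemma 4.5.

Each clause is defined when its inputs are defined and have the required form. Induction on raw terms gives the substitution property: if $[\![t]\!]$ is defined at the values of a substitution $\vartheta$, then $[\![t\vartheta]\!]$ is defined and equal to it.

**Theorem 4.7 (Soundness).** Fix a valuation of a pCuIC⁺ environment, and values of the variables of $\Gamma$ in their types.

1. If $\Gamma\vdash t:A$, then $[\![A]\!]\in\mathsf U_{\mathrm{Type}_N}$ and $[\![t]\!]\in[\![A]\!]$.
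2. If $\Gamma\vdash t\simeq u:A$, then $[\![t]\!]=[\![u]\!]\in[\![A]\!]$.
3. If $\Gamma\vdash A\preceq B$, then $[\![A]\!]\sqsubseteq[\![B]\!]$.

All these expressions are defined. The valuation extends to any further well-formed block.

*Proof.* We use mutual induction on derivations.

- *Sorts, products and their subtyping.* These were checked in Section 4.1.
- *Abstraction, application, $\beta$ and $\eta$.* The elements of Pi are the values $\mathrm{Lam}\,f$, and $(\mathrm{Lam}\,f)\cdot x=f(x)$. Use the substitution property.
- *Congruence, transitivity and subsumption.* Every clause is a function of its inputs, and $\sqsubseteq$ is an order implying inclusion.
- *Inductive types and constructors.* These follow from Definition 4.4 and the choice of Ind.
- *Eliminators and Iota.* The operation elim is a strict section.
- *Sub.* The premises give $\sigma_D[\![p]\!]\sqsubseteq\sigma_{D'}[\![p']\!]$. Apply (1).
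- *Antisym.* The order $\sqsubseteq$ is antisymmetric.
- *Constr.* Both sides denote the tuple formed from $c$ and the values of $\vec a$.
- *Irr.* A truth code has no element other than $*$.

For the last assertion, apply item 1 to the data of the new block. ∎

### 4.4 Proof of conservativity

It remains to relate $[\![A]\!]$ to the terms of $A$ when $A$ is a pCIC type. We use a proof-relevant logical relation, in the manner of univalent parametricity [TTS]. Only pCIC derivations over initial parts of $\mathcal E$ occur in this construction.

An *assignment* for $\Gamma$ gives each variable a triple $(a,x,r)$ of a formal term, a value and a witness. The formal components make up a well-typed substitution $\gamma$. We define a partial *witness interpretation* $\langle t\rangle\in\mathbb V$, and abbreviate $\langle A\rangle\cdot a\cdot x$ to $\langle A\rangle(a,x)$. An assignment is *valid* if each of its triples satisfies $x\in[\![A]\!]$ and $r\in\langle A\rangle(a,x)$, where $A$ is the type of the variable.

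**Variables.** A variable denotes its witness.

**Sorts.** Let $\mathrm{Corr}_{\mathrm{Type}_i}(A,X)$ be the set of correspondences from $A$ to $X$ with values in $\mathrm{Code}_i$, encoded by Lam. Let $\mathrm{Corr}_{\mathrm{Prop}}(A,X)$ consist of the correspondences that are constantly $\mathbf 1$. These families are fibrant, and we choose codes for them of levels $i+1$ and $0$ respectively. Put
$$\langle\mathsf s\rangle=\mathrm{Lam}\,A.\ \mathrm{Lam}\,X.\ \mathrm{Corr}_{\mathsf s}(A,X)\qquad(A\in\mathrm{Tm}\,\mathsf s,\ X\in\mathsf U_{\mathsf s}).$$

In both cases $\mathrm{Corr}_{\mathsf s}(A,X)$ is equivalent to the type of reflections $\mathrm{Tm}\,A\to|X|$. So $\langle\mathsf s\rangle$ is itself a correspondence, by Lemma 4.3. The set $\mathrm{Corr}_{\mathsf s}(A,X)$ depends on $A$ only through its class in Ty, and increases with $\mathsf s$.

**Products and abstractions.** Fix codes of level 0 for the $\mathrm{Tm}\,A$. The witness $\langle\Pi x{:}A.B\rangle$ is the relation of Lemma 3.9, with its three products formed by Pi. The witness $\langle\lambda x{:}A.t\rangle$ is the triple Lam of $\langle t\rangle$ over $a\in\mathrm{Tm}\,A[\gamma]$, $x\in[\![A]\!]$ and $r\in\langle A\rangle(a,x)$. These clauses require the types concerned to be well formed.

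**Applications.** Suppose that $\Gamma\vdash u:A$ for some $A$, and that $\langle t\rangle=\mathrm{Lam}\,f$ with $f$ defined on $\mathrm{Tm}\,A[\gamma]$. Put
$$\langle t\,u\rangle=f(u[\gamma])\cdot[\![u]\!]\cdot\langle u\rangle .$$
This does not depend on the choice of $A$ and $f$. Given a second choice $A',f'$, either both functions are constantly $*$, or $f=f'$. In the second case $A[\gamma]=A'[\gamma]$, since a term atom records its type. The two arguments are then the class of the same raw term at the same type.

**Blocks.** Let $D$ be a block of $\mathcal E$, of level $\ell$. At a valid assignment for its parameters, the witnesses of its data form a presentation of $\sigma_D(p)$. This is provided by Theorem 4.9 for the preceding part of $\mathcal E$.

Proposition 3.16(2), with $X=W_{\sigma_D(p)}$, gives an algebra $R^0$. By Lemma 3.12, $K(R^0)$ is free and inductive. For each $\hat\iota$ it is a correspondence from the formal inductive type to $W_{\sigma_D(p)}(\iota)$. It is $\kappa_\ell$-small and lies in $\mathbb V_\ell$, so we can choose codes of level $\ell$ for it. We define $\langle D.d\rangle$ and $\langle D.c\rangle$ as the iterated Lam of these correspondences and of the constructor of $K(R^0)$.

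**Eliminators.** Suppose the parameters, motives and cases are well typed, and their witnesses belong to the relations of their types. Over an element $r\in K(R^0)(\hat\iota,w,x)$, the witness of the motive gives a correspondence $C_r$. Put
$$M(r)=C_r(\mathrm{Elim}(w),\ \mathrm{elim}(x)).$$
This family is definable, since it is equivalent to a path type of a definable type.

The witnesses of the cases give $M$ a method. We apply them to the triples for the constructor arguments, and then to the triples $(\mathrm{Elim}\circ k^{\mathrm f},\ \mathrm{elim}\circ k,\ h)$, where $h$ is the input of the method. The result lies in $M$ at the conclusion, because both Elim and elim compute strictly.

Lemma 3.13 gives a strict section of $M$, chosen as a function of the parameter, motive and case data. The witness of $\mathrm{Elim}(t;\dots)$ is its value at $\langle t\rangle$.

**Lemma 4.8 (Substitutivity).** Let $\vartheta$ be a well-typed substitution whose components have defined values and witnesses. If $\langle t\rangle$ is defined at the resulting assignment, then $\langle t\vartheta\rangle$ is defined and equal to it.

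*Proof.* Use induction on $t$, first for renamings and then in general. The typing conditions in the clauses are preserved by substitution, and the formal terms that they supply are unchanged. In the application clause, for example, replace $A$ by $A\vartheta$. ∎

**Theorem 4.9 (Adequacy).** There is a valuation of $\mathcal E$, with witnesses for its axioms, such that the following hold for pCIC derivations at every valid assignment.

1. If $\Gamma\vdash t:A$, then $\langle t\rangle\in\langle A\rangle(t[\gamma],[\![t]\!])$.
2. If $\Gamma\vdash t\simeq u:A$, then item 1 holds for both terms and $\langle t\rangle=\langle u\rangle$.
3. If $\Gamma\vdash A\preceq B$, then $\langle A\rangle(a,x)\subseteq\langle B\rangle(a,x)$, where on the right $a$ is regarded as a term of $B[\gamma]$.

In particular, if $A:\mathsf s$, then $\langle A\rangle$ is a correspondence from $A[\gamma]$ to $[\![A]\!]$.

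*Proof.* We use induction on the initial parts of $\mathcal E$, and for each part mutual induction on derivations. Theorem 4.7 supplies the facts about values.

- *Sorts and their subtyping.* These were checked when $\langle\mathsf s\rangle$ was defined.
- *Product formation.* The relation is a correspondence by Lemma 3.9, and Pi gives it the required level. If the codomain is a proposition, its relation is constantly $\mathbf 1$, and so is the relation of the product.
- *Abstraction, application, $\beta$ and $\eta$.* Use the laws of Lam and Lemma 4.8. The premise $u:A$ of the application rule supplies the typing needed by the application clause.
- *Subtyping of products.* The two domains have the same terms, values and witnesses. The inclusion is therefore pointwise.
- *Congruence, transitivity and subsumption.* Each clause depends only on values, witnesses and formal classes. Inclusions compose.
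- *Inductive types, constructors and eliminators.* Their witnesses were constructed in the required relations.
- *Iota.* The witness of a constructor is a constructor of $K(R^0)$, and the witness of an eliminator is a strict section. Both sides therefore denote the witness of the case applied to the same triples.

It remains to extend the environment. For a block, item 1 applied to its telescopes and indices gives the presentation used above. For an axiom $z:A$, the type $\sum_x\langle A\rangle(z,x)$ is contractible. We take a global element of it as $([\![z]\!],\langle z\rangle)$. ∎

**Theorem 4.10 (Conservativity).** Assume a proper class of inaccessible cardinals, and let all blocks be as in Definition 2.1. Let $\mathcal E$ be a pCIC environment, with $\mathcal E\vdash A:\mathsf s$ in pCIC. Suppose that
$$\mathcal E,\mathcal B\vdash t:A\quad\text{in pCuIC}^+,$$
where $\mathcal B$ consists of blocks. Then there are a finite list $\mathcal B'$ of blocks and univalence axioms, and a term $t'$, such that
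$$\mathcal E,\mathcal B'\vdash t':A\quad\text{in pCIC}.$$

*Proof.* Choose $N$ above every level in the two derivations and their environments. Take the valuation of Theorem 4.9, and extend it to $\mathcal B$ by Theorem 4.7. Then $[\![t]\!]$ is a global element of $[\![A]\!]$.

By Theorem 4.9 there is a reflection $\mathrm{Tm}\,A\to[\![A]\!]$. Reflections are surjective, so $\mathrm{Tm}\,A$ is merely inhabited. At the terminal stage, this says that $A$ has a closed pCIC term over a finite initial part of $\mathcal E_\infty$. ∎

### 4.5 The theorem and axioms of type theory

The environment $\mathcal E$ may contain any axioms expressible in pCIC. Examples are univalence itself, excluded middle, choice, propositional resizing, and higher inductive types postulated with propositional computation rules. None of them had to be checked in the model, since Theorem 4.9 interprets each by its own syntax.

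**Corollary 4.11.** Under the assumptions of Theorem 4.10, consider any family of pCIC axioms that includes the univalence axioms. Allowing arbitrary further blocks, the family is consistent with pCuIC⁺ if and only if it is consistent with pCIC.

*Proof.* A derivation uses finitely many axioms. Apply the theorem to $\Pi P{:}\mathrm{Prop}.\,P$. The other direction holds because pCuIC⁺ contains pCIC. ∎

The univalence axioms cannot be replaced by the extensionality principles of the set-theoretic model.

**Proposition 4.12.** pCuIC is not conservative over pCIC. This remains so if both have function extensionality, propositional extensionality, proof irrelevance and UIP.

*Proof.* Let $D$ and $D'$ be two copies of the block of natural numbers. The pCIC type $\mathrm{Id}(D.\mathrm{nat},D'.\mathrm{nat})$ is inhabited in pCuIC by reflexivity, using Ind-Eq.

Modify the model of [TS] so that each constructor value also records the name of its block. Its soundness argument for the rules of pCIC is unaffected, and it still validates the listed axioms. The two types now denote disjoint nonempty sets, so their identity type is empty. ∎

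**Scope.** We have not treated non-uniform parameters, large indices, nested inductive types, inductive types in Prop, or guarded fixpoints. The term $t'$ of Theorem 4.10 can be found by enumerating derivations, but the proof gives no bound on its size.
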